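# Reusing History Samples in Variance Reduced Algorithms: A Statistical–Computational Gap for Finding Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced algorithms find a point with gradient norm $\epsilon$ from $O(\epsilon^{-3})$ samples, drawing a new large batch in every epoch. We ask whether samples drawn earlier can replace new ones when the algorithm may re-evaluate them anywhere. We consider nonconvex finite sums with unit mean-square smoothness, gradient variance and initial gap, whose components are uniformly within $\epsilon$ of their average. With exponentially many evaluations, $O(\epsilon^{-2})$ distinct samples suffice in every dimension. Our main result is that, in dimension $\mathrm{poly}(1/\epsilon)$, every randomized algorithm that makes polynomially many value and gradient evaluations needs $\Omega(\epsilon^{-3}/\log(1/\epsilon))$ distinct samples in the worst case. Reaching $O(\epsilon^{-2})$ samples takes $\exp(\Omega(1/\epsilon))$ evaluations. Thus SPIDER, with or without history-gradient batch sizes, is sample optimal up to a logarithm among polynomial-query algorithms, but not among all algorithms. A polynomial gap, with different parameters, also holds for individually smooth components.

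## 1. Introduction

SVRG (Johnson & Zhang, 2013), SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and SpiderBoost (Wang et al., 2019) start each epoch with a large batch. To reach gradient norm $\epsilon$, SPIDER runs $O(\epsilon^{-1})$ epochs and draws $O(\epsilon^{-2})$ new samples in each.

The history of a run offers two ways to lower this cost. The first is to use history *gradients*. Ji et al. (2020) choose each large batch from the gradient norms of the preceding epoch. Their algorithm AbaSPIDER saves samples while gradients are large, and its worst-case bound remains $O(\epsilon^{-3})$.

The second is to use history *samples*. An algorithm can store its data and evaluate them again, with any batch-size rule, holdout set or added noise. Lower bounds on gradient evaluations (Arjevani et al., 2023) do not limit the savings of this approach, since all the evaluations might be spent on one batch. In low dimension, uniform convergence shows that reuse does help.

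This paper determines the worst-case benefit of reuse in high dimension. It depends on how many evaluations the algorithm can afford.

### 1.1 Our Contributions

Let $L$ be the mean-square smoothness constant, $\sigma^2$ the gradient variance and $\Delta$ the initial gap. Let $\nu$ bound the uniform distance between each component and the objective.

**A lower bound under arbitrary reuse:** Suppose $L\Delta\le\sigma^2$, $\nu\ge\sigma\epsilon/L$, and $\epsilon$ is small. In dimension $\mathrm{poly}(\sigma/\epsilon)$, every algorithm with polynomially many queries needs $\widetilde\Omega(L\sigma\Delta\epsilon^{-3})$ distinct samples (Theorem 2). This matches AbaSPIDER up to one logarithm.

**A statistical–computational gap:** An exhaustive search on one sample, followed by AbaSPIDER, uses $O(\sigma^2\epsilon^{-2}+L\sigma\nu\epsilon^{-3})$ samples (Theorem 1). For $\nu=\sigma\epsilon/L$, a constant number of large batches therefore holds enough information to solve the problem. Theorem 2 shows that polynomially many queries cannot extract it. Computation is measured by black-box queries, so no complexity-theoretic assumption is needed.

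**New lower-bound analysis:** We build a smooth objective that records which samples were used to make progress, and then makes those samples uninformative. The construction withstands algorithms that backtrack and probe the objective freely.

### 1.2 Related Work

**Oracle lower bounds.** Arjevani et al. (2023) prove that $\Omega(L\sigma\Delta\epsilon^{-3})$ stochastic gradient queries are necessary. Fang et al. (2018) and Peng et al. (2026) treat finite sums. These bounds charge for every query, whereas we charge only for the first use of each sample. Foster et al. (2019) separate sample and oracle complexity for convex stationarity, where both scale as $\widetilde\Theta(\epsilon^{-2})$ in the accuracy.

**Sample reuse.** Uniform convergence of gradients gives dimension-dependent bounds of order $\epsilon^{-2}$ (Mei et al., 2018). Montenegro et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ for policy gradient by reusing trajectories, through a covering argument in parameter space. Amir et al. (2021) prove lower bounds for full-batch methods in convex optimization.

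The closest separation is that of Jin et al. (2018). They query the values of one adversarial function that is uniformly close to the objective, and show that polynomial-query algorithms tolerate less error than unrestricted ones. Here the samples are smooth and unbiased, and the gap is in their number.

**Adaptive data analysis.** The idea of tracing samples and then revoking them comes from Fiat & Tassa (2001), Hardt & Ullman (2014) and Steinke & Ullman (2015). Livni (2024) proves an $\Omega(\epsilon^{-3})$ sample bound for answering adaptively chosen gradient queries. In adaptive data analysis an adversary chooses the queries. An optimizer chooses its own, and can abandon any path that reveals too much about its data.

**Notations.** Let $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

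## 2. Sample Reuse for Nonconvex Optimization

Consider
$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{P}
$$
where $n$ is arbitrary.

### 2.1 Proposed Algorithm

The upper bounds come from a version of AbaSPIDER (Ji et al., 2020) with an optional warm start. Define
$$
\pi(x)=\frac\epsilon2\Big(\sqrt{\|x\|^2+(\epsilon/2L)^2}-\frac{\epsilon}{2L}\Big),\qquad \tilde f_i=f_i+\pi .
$$
The penalty $\pi$ makes the search region bounded.

> **Algorithm 1.** Set $\eta=1/(8L)$, $m=\lceil\sigma/\epsilon\rceil$ and $\beta_1=0$.
>
> 1. *Without search:* start at $0$ and set $\Delta'=\Delta$.
>
>    *With search:* start at a minimizer of $\tilde f_1$ over a $\sqrt{\nu/L}$-net of the ball of radius $R_0=2\Delta/\epsilon+\epsilon/(2L)$ about $0$, and set $\Delta'=3\nu$.
> 2. Run $S=\lceil128L\Delta'/(m\epsilon^2)\rceil$ epochs of $m$ steps $x_{t+1}=x_t-\eta v_t$. In epoch $s$:
>    - the first $v_t$ averages $\nabla\tilde f_i(x_t)$ over $N_s=\lceil8\sigma^2/(2\beta_s+\epsilon^2)\rceil$ independent uniform indices;
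>    - each later $v_t$ adds to $v_{t-1}$ the average of $\nabla\tilde f_i(x_t)-\nabla\tilde f_i(x_{t-1})$ over $m$ such indices;
>    - $\beta_{s+1}$ is the average of $\|v_t\|^2$ over the epoch.
> 3. Output one of $x_0,\dots,x_{Sm-1}$ uniformly at random.

### 2.2 Assumptions and Definitions

**Assumption 1.** For all $x,y\in\mathbb R^d$:

1. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.
2. $f(0)-\inf f\le\Delta$.
3. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2.** $|f_i(x)-f(x)|\le\nu$ for all $i$ and $x$.

Assumption 1 is standard for SPIDER. Assumption 2 holds, for example, when each $f_i$ is a common regularizer plus a loss with values in $[0,\nu]$. A lower bound under both assumptions also holds under Assumption 1 alone.

**Definition 1.** A random point $\hat x$ is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

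Our $\epsilon^2$ is the $\epsilon$ of Ji et al. (2020).

**Definition 2.** A *query* selects an index $i$ and a point $x$, and returns $f_i(x)$ and $\nabla f_i(x)$. An *$(N,Q)$-algorithm* is any adaptive randomized algorithm that makes at most $Q$ queries, involving at most $N$ distinct indices, and outputs a point.

This includes every algorithm that draws $N$ independent samples from the data and evaluates them at most $Q$ times in total.

### 2.3 Convergence Analysis for Algorithm 1

**Theorem 1.** *Let $0<\epsilon\le\sigma$ and let Assumption 1 hold.*

*(a) Without search, Algorithm 1 is $\epsilon$-accurate with $N,Q=O(\sigma^2\epsilon^{-2}+L\sigma\Delta\epsilon^{-3})$.*

*(b) If Assumption 2 also holds, then with search it is $\epsilon$-accurate with*
$$
N=O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\sigma\nu}{\epsilon^3}\Big),\qquad Q\le\big(1+2R_0\sqrt{L/\nu}\big)^d+O(N).
$$

Part (a) is the known rate. Part (b) is an elementary consequence of it, and provides the benchmark for the next theorem.

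### 2.4 Lower Bound under Arbitrary Sample Reuse

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $0<\epsilon\le\sigma$, let $Q\ge1$ and $d\ge(\sigma/\epsilon)^C$ be integers, and put $\Gamma=\log(3Q\sigma/\epsilon)$.*

*(a) Suppose $C\sigma\epsilon\Gamma\le L\Delta\le\sigma^2$ and $\nu\ge\sigma\epsilon/L$. If an $(N,Q)$-algorithm is $\epsilon$-accurate on every problem in dimension $d$ satisfying Assumptions 1 and 2, then*
$$
N\ge\frac{c\,L\sigma\Delta}{\epsilon^3\,\Gamma}.
$$

*(b) Suppose $C\sigma^2\Gamma\le L\Delta\le\sigma^4/\epsilon^2$ and $\nu\ge\sigma^2/L$. If an $(N,Q)$-algorithm is $\epsilon$-accurate on every such problem in which each $\nabla f_i$ is $L$-Lipschitz, then $N\ge cL\Delta/(\epsilon^2\Gamma)$.*

Combining the two theorems gives the gap.

**Corollary 1.** *Let $L=\sigma=\Delta=1$, $\nu=\epsilon$ and $d=\lceil\epsilon^{-C}\rceil$. Under Assumptions 1 and 2, as $\epsilon\to0$, the worst-case number of samples is*
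$$
\underbrace{O(\epsilon^{-2})}_{\text{exponentially many queries}}\qquad\text{versus}\qquad\underbrace{\Omega\big(\epsilon^{-3}/\log(1/\epsilon)\big)}_{\mathrm{poly}(d,1/\epsilon)\text{ queries}} .
$$
*Moreover, $N=O(\epsilon^{-2})$ requires $Q=\exp(\Omega(1/\epsilon))$.*

The last claim is Theorem 2(a) with $\Gamma$ a small constant multiple of $1/\epsilon$. We add three remarks.

First, the bound in Theorem 2(a) is the large-batch size $\sigma^2/\epsilon^2$ times the number of epochs $L\Delta/(\sigma\epsilon)$, divided by $\Gamma$. In the worst case, one batch cannot serve for more than $O(\Gamma)$ epochs on average.

Second, the hard instances have bounded noise: $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for every $i$ and $x$.

Third, part (b) covers individual smoothness, as assumed by Ji et al. (2020). For $L=\sigma=\nu=1$ and $\Delta=\epsilon^{-2}$, it separates $O(\epsilon^{-3})$ samples from $\widetilde\Omega(\epsilon^{-4})$. This lower bound does not match Theorem 1(a). Near-tightness is claimed only in the setting of part (a).

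## 3. Overview of the Hard Instance

The instance consists of about $\sigma^2/\epsilon^2$ independent copies of a base problem. Each copy has $W$ rounds and needs $\Omega(W)$ samples of its own.

**Hidden centers.** In round $j$, a block $a_j$ must come close to a hidden unit vector $u$. Sample $z$ gives a hint $g_z=u+\gamma\xi_z$, where $\xi_z$ is a direction private to $z$. In high dimension, a vector built from known hints cannot correlate with $u$ without also correlating with some of their private directions. Its largest inner product with a hint is therefore attained at a sample that the algorithm holds. We use this to test closeness to $u$ without revealing $u$.

**Counters.** Each completed round increases counters on the samples identified in this way. A sample gives no hint once its counter reaches $2$. The hidden vectors depend on the counters, so hints obtained along one path are useless on paths with substantially different counters. Most of the population always keeps its hints, so the true gradient still leads forward.

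**Stretching.** The counters depend sensitively on earlier blocks, which would ordinarily destroy smoothness. We stretch each block by a polynomial factor before the next round starts. A random Fourier embedding (Rahimi & Recht, 2007) does this over a logarithmic distance, which accounts for the factor $\Gamma$. The objective descends along a tube around the embedded manifold and slopes back to the start elsewhere, in the spirit of Hubáček & Yogev (2017).

## 4. Conclusion

Under mean-square smoothness with $L\Delta\le\sigma^2$, reusing samples improves the dimension-free sample complexity of polynomial-query algorithms by at most a logarithm. This holds even when a constant number of batches is statistically sufficient. It remains open whether the factor $\Gamma$ is needed, and what the tight rates are for larger $\Delta$ and under individual smoothness.

# Technical Proofs

## A. Proof of Theorem 1

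The function $\pi\ge0$ is $L$-smooth, with $\pi(0)=0$ and $\|\nabla\pi\|\le\epsilon/2$. Hence $\tilde f=f+\pi$ satisfies the same assumptions with $2L$ in place of $L$.

A minimizer of $\tilde f$ has $\pi\le\Delta$, so its norm is at most $R_0$. By smoothness, the nearest net point has gap at most $\nu$. Since $|\tilde f_1-\tilde f|\le\nu$, the searched point has gap at most $3\nu$. In both cases the initial gap is at most $\Delta'$.

The rest follows Ji et al. (2020). Smoothness gives
$$
\tilde f(x_{t+1})\le\tilde f(x_t)-\frac\eta2\Big(\|\nabla\tilde f(x_t)\|^2+\frac34\|v_t\|^2-\|v_t-\nabla\tilde f(x_t)\|^2\Big).
$$
Let $V_s$ be the expected sum of $\|v_t\|^2$ over epoch $s$, and let $V_0=0$. The estimation errors form a martingale within each epoch, so
$$
\sum_{t\in\text{epoch }s}\mathbb E\|v_t-\nabla\tilde f(x_t)\|^2\le m\,\mathbb E\frac{\sigma^2}{N_s}+(2L\eta)^2V_s\le\frac{V_{s-1}}4+\frac{m\epsilon^2}8+\frac{V_s}{16}.
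$$
Summing over epochs yields $\mathbb E\|\nabla\tilde f(\hat x)\|^2\le16L\Delta'/(Sm)+\epsilon^2/8\le\epsilon^2/4$. Thus $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Each epoch makes $O(\sigma^2/\epsilon^2)$ queries, and the usual volume bound gives the size of the net. ∎

## B. Proof of Theorem 2

We use the following base problem, constructed in Appendix C.

**Proposition 1.** *There are absolute constants $c_*,C$ with the following property. Let $W,Q,J\ge1$ be integers and let $M=100W$. Let $p\ge C\log(MQ)$ be an integer and let $T=(W+1)p$. There are random functions $F,H_1,\dots,H_M$, in dimension at most $(T+\log J)^C$, such that $\bar F=F+\frac1M\sum_zH_z$ satisfies the following.*

*(i) For every realization, $\nabla F$ is $CT$-Lipschitz and $\bar F(0)-\inf\bar F\le CT$. Also $|H_z|\le1$, $\|\nabla H_z\|\le1$, and $\nabla H_z$ is $1$-Lipschitz.*

*(ii) Let an algorithm make at most $Q$ queries, each returning the value and gradient of $F$ and, optionally, of one $H_z$. The probability that it consults fewer than $W/8$ distinct $H_z$ and outputs a point with $\|\nabla\bar F\|\le c_*$ is at most $1/(10J)$.*

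Take $J$ independent copies, acting on blocks $x^1,\dots,x^J$, and pad with unused coordinates. For $(k,z)\in[J]\times[M]$ define
$$
f_{k,z}(x)=\frac\Lambda J\sum_{l=1}^JF^l(bx^l)+\Lambda H^k_z(bx^k),\qquad\text{so that}\qquad f(x)=\frac\Lambda J\sum_{l=1}^J\bar F^l(bx^l).
$$
Given $\Lambda>0$, choose $b$ so that $\Lambda b/\sqrt J=\epsilon':=3\epsilon/c_*$. By (i),
$$
\|\nabla f_{k,z}-\nabla f\|\le2\sqrt J\epsilon',\qquad|f_{k,z}-f|\le2\Lambda,\qquad f(0)-\inf f\le C\Lambda T.
$$
Each component has smoothness constant at most $(CT+J)\epsilon'^2/\Lambda$. Since $H^k_z$ involves only block $k$, averaging over $k$ bounds the mean-square smoothness constant by $(CT+\sqrt J)\epsilon'^2/\Lambda$.

Let $c_1$ be a small absolute constant, and set $J=\lfloor c_1\sigma^2/\epsilon^2\rfloor$.

- In case (a), set $\Lambda=\sigma\epsilon/(2L)$ and $T_0=c_1L\Delta/(\sigma\epsilon)\le c_1\sigma/\epsilon$.
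- In case (b), set $\Lambda=\sigma^2/(2L)$ and $T_0=c_1L\Delta/\sigma^2\le c_1\sigma^2/\epsilon^2$.

All the required assumptions hold whenever $T\le T_0$. Take $p=\lceil C'\Gamma\rceil$ for a large absolute $C'$, and $W=\lfloor T_0/p\rfloor-1$. The hypotheses give $T_0\ge4p$, so $W\ge T_0/(2p)$. They also give $J\ge c\sigma^2/\epsilon^2$. The total dimension is at most $(\sigma/\epsilon)^C$.

Suppose $N<JW/16$. Then, in more than half of the copies, fewer than $W/8$ functions $H_z$ are consulted. Apply (ii) to each copy, treating the other copies as internal randomness, and take a union bound. With probability at least $0.9$,
$$
\|\nabla f(\hat x)\|^2=\frac{\epsilon'^2}J\sum_l\|\nabla\bar F^l(b\hat x^l)\|^2\ge\frac92\epsilon^2 .
$$
So the algorithm is not $\epsilon$-accurate on some realization. Hence $N\ge JW/16$, which proves both parts. ∎

## C. Proof of Proposition 1

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
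$$
\gamma=\frac1{100},\qquad\mu=\frac{\gamma^2}{48(M+1)},\qquad\kappa=\frac1{Q+1}.
$$
The functions that we differentiate are $C^1$ and piecewise smooth. Bounds on second derivatives hold almost everywhere, and so bound the Lipschitz constants of gradients.

### C.1 One Round

For $k=0,\dots,M$, tile $\mathbb R^M$ by the cubes $\kappa\big(v+\frac k{M+1}\mathbf 1+[0,1)^M\big)$, $v\in\mathbb Z^M$. Let $\mathsf C_k(X)$ be the cube of tiling $k$ that contains $X$. Define
$$
\tilde\chi_k(X)=\prod_{z=1}^M\zeta\Big(4(M+1)\,\mathrm{dist}\Big(\frac{X_z}\kappa-\frac k{M+1},\mathbb Z\Big)-1\Big),\qquad\chi_k=\frac{\tilde\chi_k}{(\sum_l\tilde\chi_l^2)^{1/2}}.
$$
Each coordinate makes its factor less than $1$ for at most one $k$, so some $\tilde\chi_k(X)$ equals $1$. Each $\chi_k$ vanishes near the walls of tiling $k$.

For every round and every cube $\mathsf C$, draw an independent uniformly random orthonormal system $u^{\mathsf C},\xi^{\mathsf C}_1,\dots,\xi^{\mathsf C}_M$ in $\mathbb R^r$. The value of $r$ is fixed in C.5. Put $g^{\mathsf C}_z=u^{\mathsf C}+\gamma\xi^{\mathsf C}_z$. Suppressing the round index, let
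$$
u(X)=\big(\chi_k(X)\,u^{\mathsf C_k(X)}\big)_{k=0}^M\in(\mathbb R^r)^{M+1},
$$
and define $\xi_z(X)$ and $g_z(X)$ in the same way. These maps are smooth, and $u(X),\xi_1(X),\dots,\xi_M(X)$ are orthonormal.

For $a\in(\mathbb R^r)^{M+1}$, define the scores $\ell_z=\langle a,g_z(X)\rangle$. With $\lambda$ ranging over probability vectors on $[M]$, set
$$
D(a,X)=\|a\|^2+1-2\max_\lambda\Big\{\langle\lambda,\ell\rangle-\frac{\gamma^2}{16}\|\lambda\|^2\Big\},
$$
$$
\psi_z(a,X)=\zeta(5-\|a\|^2)\,\zeta(12\ell_z-5)\prod_{z'}\zeta\Big(1+\frac{\ell_z-\ell_{z'}}\mu\Big).
$$
The function $D$ approximates the squared distance to $u$, and $\psi$ marks the samples with nearly maximal score. The maximizer has the form $\lambda_z=8\gamma^{-2}(\ell_z-\ell_0)_+$ for a threshold $\ell_0$. Write $\bar g=\sum_z\lambda_zg_z$ and $R=\|a-\bar g\|$.

**Lemma 1.** *We have*
$$
\|\bar g-u\|\le\gamma,\qquad R^2-\gamma^2\le D\le R^2,\qquad\nabla_aD=2(a-\bar g),\qquad\|\nabla^2_aD\|\le18 .
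$$
*If $D\le1/5$, then $\|a\|<2$, $\max_z\ell_z>1/2$ and $\sum_z\psi_z\ge1$.*

*Proof.* Orthonormality gives $\|\bar g-u\|=\gamma\|\lambda\|$ and $D=R^2-\frac78\gamma^2\|\lambda\|^2$. The gradient formula is the envelope theorem. The maximizer is $8\gamma^{-2}$-Lipschitz in $\ell$, and is unchanged when a constant is added to all scores. Hence $\bar g$ is $8$-Lipschitz in $a$.

If $D\le1/5$, then $R<0.45$. So $\|a\|<2$ and $\max_z\ell_z\ge\langle a,\bar g\rangle\ge\|\bar g\|(\|\bar g\|-R)>1/2$. A sample with maximal score has $\psi_z=1$. ∎

For $A\subset[M]$, define $D^A$ and $\psi^A$ by deleting all samples outside $A$ from these formulas, with $\psi^A_z=0$ for $z\notin A$ and $D^\emptyset=\infty$.

**Lemma 2.** *Suppose that at $(a,X)$,*
$$
\ell_z\le\frac{\sum_{z'\in A}\ell_{z'}}{|A|+\gamma^2}+\mu\|a\|\qquad\text{for all }z\notin A.\tag{1}
$$
*Then $\min\{D,1/5\}=\min\{D^A,1/5\}$ and $\psi=\psi^A$ in a neighborhood of $(a,X)$.*

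*Proof.* If $\|a\|>3$ or $\max_z\ell_z<1/3$, then $D^A\ge D>1/5$ and $\psi=\psi^A=0$ nearby.

Otherwise, (1) shows that $A\ne\emptyset$ and $\ell^*:=\max_{z\in A}\ell_z\ge1/3-3\mu$. The threshold $\ell_0$ of the problem restricted to $A$ satisfies
$$
\tfrac14\le\ell^*-\tfrac{\gamma^2}8\le\ell_0\le\ell^*,\qquad\sum_{z\in A}\ell_z\le|A|\ell_0+\tfrac{\gamma^2}8 .
$$
For $z\notin A$, inequality (1) now gives
$$
\ell_z\le\ell_0-\frac{\gamma^2(\ell_0-1/8)}{|A|+\gamma^2}+3\mu\le\ell_0-3\mu .
$$
So the restricted maximizer is the full maximizer, also at nearby points. Moreover, $\psi_z=0$ nearby for $z\notin A$. For $z\in A$ with $\ell_z<\ell^*-\mu$, both $\psi_z$ and $\psi^A_z$ vanish nearby. For the remaining $z\in A$, all deleted factors equal $1$ nearby. ∎

### C.2 Counters and Stretching

From now on $a=(a_1,\dots,a_W)$ has one block per round and total dimension $d_1=W(M+1)r$. Using the random vectors of round $j$, define
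$$
X_1=0,\qquad X_{j+1}=X_j+\frac{\psi(a_j,X_j)}{1+\sum_z\psi_z(a_j,X_j)},\qquad D_j=D(a_j,X_j).\tag{2}
$$
The counters are nonnegative and sum to at most $W$. Call $a$ *complete* if $D_j\le1/5$ for all $j$. By Lemma 1,
$$
a\text{ complete}\quad\Longrightarrow\quad\sum_zX_{W+1,z}\ge W/2.\tag{3}
$$

There is a number $B=(MQ)^C$ that bounds the first and second derivatives of the update (2) in $(a_j,X_j)$. It also bounds those of $g_z$, and those of $D$ on $\|a_j\|\le4$.

Introduce a time variable $t$. Put $t_j=jp$ and
$$
\log_2s_j(t)=\int_{-\infty}^t\zeta(s-t_j-2)\,\zeta(T-s)\,ds .
$$
Then $1\le s_j\le2^T$, $0\le s_j'/s_j\le1$ and $|s_j''|/s_j\le C$. Also,
$$
s_j(t)=1\ \text{ for }t\le t_j+2,\qquad s_j(t)\ge2^{p-4}s_{j+1}(t)\ \text{ for }t\ge t_{j+1}-1.\tag{4}
$$
Let $\Sigma(t)$ multiply block $j$ by $s_j(t)$. To compute derivatives at a time $t^0$, we use the *local coordinates* $y=\Sigma(t^0)a$, with $t^0$ held fixed. Define
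$$
h_j(t,a)=s_j(t)(25D_j-1).
$$

**Lemma 3.** *Let $t\ge t_j-1$. The first and second $y$-derivatives of $X_j$ have norm at most $1/(Bs_j)$. Wherever $0\le h_j\le2$:*

1. *$10\le\|\nabla_{y_j}h_j\|\le C$ and $\|\nabla^2_{y_j}h_j\|\le C$;*
2. *the parts of the first and second $y$-derivatives of $h_j$ that involve earlier blocks have norm at most $1/(2W)$.*

*Proof.* Put $\iota=80B2^{-p}\le1$. We show by induction that the first and second derivatives of $X_j$ are at most $\iota/s_j$. This is trivial for $j=1$. If it holds for $j$, then $(a_j,X_j)$ has first derivative at most $2/s_j$ and second derivative at most $1/s_j$. By the chain rule and (4), both derivatives of $X_{j+1}$ are at most $5B/s_j\le\iota/s_{j+1}$.

If $0\le h_j\le2$, then $1/25\le D_j\le3/25$. Lemma 1 gives $\|\nabla_{y_j}h_j\|=50R\in[10,C]$ and the Hessian bound. Derivatives involving earlier blocks pass through $X_j$, so they are at most $CB\iota$. Taking the constant in $p\ge C\log(MQ)$ large enough finishes the proof. ∎

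### C.3 An Embedding of the Stretched Space

**Lemma 4.** *There are a smooth map $\Psi(t,a)$ into dimension at most $(d_1T)^C$, and an absolute constant $e_0\in(0,1)$, with the following properties.*

1. *$\Psi(t,a)=(a,\Psi_1(t,a))$, where $\|\Psi_1\|\le\sqrt2$ and $\Psi_1=0$ for $t\le1$.*
2. *Let $e(t,w)=\min_a\|w-\Psi(t,a)\|^2$. On the tube $\{e<4e_0\}$ the minimizer $\hat a(t,w)$ is unique and smooth. The first and second derivatives of $e$, and of $\hat a$ in local coordinates, are at most $C$.*
3. *If $G$ is $C^1$ and $\tilde G(t,w)=G(t,\hat a,e)$ on the tube, then*
$$
|\partial_tG|+\|\nabla_yG\|+\sqrt e\,|\partial_eG|\le C\|\nabla\tilde G\|.\tag{5}
$$

*Proof.* For independent standard Gaussian vectors $v_1,\dots,v_I\in\mathbb R^{d_1}$, let
$$
\Phi(y)=I^{-1/2}\big(\cos\langle v_i,y\rangle,\ \sin\langle v_i,y\rangle\big)_{i\le I},\qquad I=\lceil C(d_1^6+d_1T)\rceil.
$$
Then $\|\Phi\|=1$. The $k$-th derivative of $\Phi$ along a unit vector $v$ has squared norm $I^{-1}\sum_i\langle v_i,v\rangle^{2k}$.

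The empirical moment tensors of orders $2,4,6$ have expected squared Frobenius error at most $Cd_1^6/I$. So, with probability at least $3/4$, the first three derivatives of $\Phi$ are bounded by $C$, and its Jacobian has least singular value at least $2^{-1/2}$. Taylor's formula then gives $\|\Phi(y)-\Phi(y')\|\ge\|y-y'\|/2$ whenever $\|y-y'\|\le c$.

For larger distances, write $\|\Phi(y)-\Phi(y')\|^2=2-2I^{-1}\sum_i\cos\langle v_i,y-y'\rangle$. The average of the cosines has mean $\exp(-\|y-y'\|^2/2)$, and is $2$-Lipschitz on the preceding event. Apply Hoeffding's inequality on a net of $(C2^T)^{d_1}$ points. It follows that we can fix a $\Phi$ with the derivative bounds above and with
$$
\|\Phi(y)-\Phi(y')\|\ge c\min\{1,\|y-y'\|\}\qquad\text{for }\|y-y'\|\le2^T.
$$

Let $b_i(t)=\zeta(2t-2i+2)\,\zeta(2i-2t+2)$ for $2\le i<T$, and let $b_T(t)=\zeta(2t-2T+2)$. Set
$$
\Psi_1(t,a)=\big(b_i(t)\,\Phi(\Sigma(i)a)\big)_{i=2}^T .
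$$
At most two $b_i(t)$ are nonzero, which gives item 1. For those $i$, the diagonal entries of $\Sigma(i)\Sigma(t)^{-1}$ lie in $[1/2,2]$. Hence the first three derivatives of $\Psi$ in $(t,y)$ are at most $C$. Furthermore,
$$
\|\Psi(t,a)-\Psi(t,a')\|\ge c\min\{1,\|\Sigma(t)(a-a')\|\}.\tag{6}
$$
If $t\le2$ or $\|a-a'\|\ge1$, this follows from the linear part of $\Psi$. Otherwise use an $i$ with $b_i(t)=1$.

Let $\Psi_y$ be the Jacobian in $y$. By (6), its least singular value is at least $c$, and on the tube all minimizers lie in a $y$-ball of radius $C\sqrt{e_0}$. For small $e_0$, the Hessian $\mathsf H$ of $\frac12\|w-\Psi\|^2$ has eigenvalues between $c^2/2$ and $C$ on that ball. This proves uniqueness. The implicit function theorem, applied to $\Psi_y^\top(w-\Psi)=0$, gives the rest of item 2.

Finally,
$$
\nabla_w\tilde G=2\,\partial_eG\,(w-\Psi)+\Psi_y\mathsf H^{-1}\nabla_yG .
$$
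The two terms are orthogonal, which bounds the last two terms in (5). The bound on $\partial_tG$ follows from the chain rule, item 2 and $|\partial_te|\le C\sqrt e$. ∎

### C.4 The Objective and Its Stationary Points

Put $K=8(T+3)$. We use four scalar functions:

- $\theta$ is nondecreasing with bounded second derivative. It equals $(s_+)^2$ for $s\le1$ and is constant for $s\ge2$.
- $\rho(0)=0$ and $\rho'(s)=1-\zeta(4s-2)$.
- $\varphi(0)=0$ and $\varphi'(t)=2\zeta(t+1)-1$.
- $\tau(t)=\int_{-\infty}^t2\,\zeta(s+2)\,\zeta(T+1-s)\,ds$. Thus $\tau'=2$ on $[-1,T]$ and $0\le\tau\le K/4$.

On the tube, with $a=\hat a(t,w)$, define the penalty
$$
P=\frac e{e_0}+\sum_{j=1}^WP_j,\qquad P_j=\frac{(\|a_j\|-2)_+^2}{e_0}+\zeta(t-t_j)\,\theta(h_j).
$$
Off the tube, put $P=4$. Let $\omega(w)$ be the distance from $w$ to the convex set $\{(a,0):\|a_j\|\le2\text{ for all }j\}$. For a small absolute constant $\delta$, define
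$$
F(t,w)=\varphi(t)+K\rho\Big(P-\frac{\tau(t)}K\Big)+32\,\delta\,\zeta(1-t)\,\rho\Big(\frac{\omega^2}{32}\Big)+(\omega-3)_+^2 .
$$
Let $H_z=0$ off the tube. On the tube, let
$$
H_z=\delta\,\zeta\Big(2-\frac e{e_0}\Big)\sum_{j=1}^W\zeta(t-t_j+1)\,\zeta(t_j+2-t)\,\zeta(10-\|a_j\|^2)\Big[\frac{\|a_j\|^2}2-\zeta(2-X_{j,z})\langle a_j,g_z(X_j)\rangle\Big].
$$
Write $\bar H=\frac1M\sum_zH_z$ and $\alpha=\rho'(P-\tau/K)\in[0,1]$. Then
$$
\alpha>0\ \Rightarrow\ P<1,\qquad\qquad P\le1/2\ \Rightarrow\ \alpha=1.\tag{7}
$$

**Proof of Proposition 1(i).** At any time, at most one summand of $H_z$ is nonzero, and its block has $s_j=1$. By Lemmas 3 and 4, $H_z$ and its first two derivatives are at most $C\delta$. This holds both in $(t,w)$ and in $(t,y,e)$. Fix $\delta$ so that these bounds, and the absolute $t$-derivative of the third term of $F$, are at most $1/10$.

The second term of $F$ is constant where $P\ge1$, in particular near the boundary of the tube. Now consider $P<1$. At most one factor $\zeta(t-t_j)$ is in transition. The rounds with $\zeta(t-t_j)=1$ satisfy $\sum_j(h_j)_+^2\le1$.

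We bound the first two derivatives of $P$ in $(t,y,e)$. By Lemma 3, the contributions of each round's own block have square-summable gradients and a bounded block-diagonal Hessian. The remaining $y$-derivatives contribute $O(1/W)$ per round. Time derivatives are controlled by $\partial_th_j=(s_j'/s_j)h_j$ and the same square-summability. So these derivatives are at most $C$. By Lemma 4, the second term of $F$ is $CK$-smooth. The other terms are $C$-smooth.

Finally, $F(0)\le0$ and $F\ge-1-K/4$, which bounds the initial gap. ∎

**Lemma 5.** *For a sufficiently small absolute constant $c_*$, every point with $\|\nabla\bar F\|\le c_*$ lies in the tube and has $\hat a$ complete.*

*Proof.* Suppose $\|\nabla\bar F(t,w)\|\le c_*$.

*Step 1: $t>1$.* For $t\le1$ we have $\bar H=0$, and $P=\omega^2/e_0$ wherever either side is below $1$. So $F$ is a function of $(t,\omega)$ whose terms are all nondecreasing in $\omega$. Also $\|\nabla\omega\|=1$ where $\omega>0$.

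If $t\le0$, then $\partial_\omega F\ge\min\{2\delta\omega,2\}$. For $c_*\le\delta\sqrt{e_0}$ this forces $P\le1/4$. Hence $\alpha=1$ and $\partial_tF=\varphi'-\tau'\le-1$, a contradiction.

If $0<t\le1$, the $t$-derivative gives $|1-2\alpha|\le0.2$. By (7), $1/2<P<1$. Then $\partial_\omega F\ge2\alpha K\omega/e_0>1$, again a contradiction.

*Step 2: $\alpha\ge0.4$.* If $\alpha=0$, then $\partial_t\bar F\ge0.9$. Hence $\alpha>0$ and $P<1$. The point lies in the tube, with $e<e_0$, all $\|a_j\|<3$, and $\omega\le1+\sqrt3<3$. Near this point, $\bar F$ equals
$$
G(t,a,e)=\varphi(t)+K\rho(P-\tau/K)+\bar H .
$$
Choose $c_*$ so that the right side of (5) is at most $\delta/20\le0.1$. We have
$$
\partial_tG=1-\alpha\tau'+\alpha K\,\partial_tP+\partial_t\bar H.\tag{8}
$$
Since $P$ is nondecreasing in $t$ for fixed $(a,e)$, it follows that $\alpha\tau'\ge0.8$. Thus $\alpha\ge0.4$.

*Step 3: a round in transition has zero penalty.* Suppose $t\in[t_j,t_j+1]$, so that $y_j=a_j$. Put
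$$
U=\frac1M\sum_z\zeta(2-X_{j,z})\,g_z(X_j).
$$
At most $W=M/100$ counters exceed $1$. Hence $\|U-u\|\le0.01+\gamma=0.02$, where $u=u(X_j)$. The terms through which later rounds depend on $a_j$ are still switched off. Therefore
$$
\nabla_{a_j}G=\delta(a_j-U)+\alpha_1(a_j-\bar g)+\alpha_2a_j,
$$
where $\alpha_1,\alpha_2\ge0$, and $\alpha_2=0$ unless $\|a_j\|>2$.

If $\|a_j-u\|\ge0.1$, take the inner product with the unit vector along $a_j-u$. The first term contributes at least $0.08\delta$, and the others are nonnegative. This contradicts $\|\nabla_yG\|\le\delta/20$. So $\|a_j-u\|<0.1$ and $D_j\le0.11^2<1/25$. Thus $P_j$ vanishes in a neighborhood of the point.

*Step 4: the total penalty is small.* Every other round is either future ($t<t_j$) or past ($t>t_j+1$). A future round has $P_j=(\|a_j\|-2)_+^2/e_0$. A past round has $h_j<1$, so $\|a_j\|<2$ and $P_j=(h_j)_+^2$.

In both cases $\|\nabla_{y_j}P_j\|\ge2\sqrt{P_j}$, and the gradient of $P_j$ in earlier blocks has norm at most $\sqrt{P_j}/W$. For past rounds this is Lemma 3. With $\Pi=\sum_jP_j$ we obtain
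$$
\|\nabla_yP\|\ge2\sqrt\Pi-\frac1W\sum_j\sqrt{P_j}\ge\sqrt\Pi,\qquad\partial_tP\le2\Pi .
$$
Now $\nabla_yG=\alpha K\nabla_yP+\nabla_y\bar H$ gives $\Pi\le1/(4K^2)$. Likewise, $\partial_eG=\alpha K/e_0$ and (5) give $e/e_0\le1/K^2$. Hence $\alpha=1$ by (7), and $K\partial_tP\le0.1$.

Equation (8) now yields $\tau'(t)\le1.3$, so $t>T$. All rounds are therefore past, and $h_j<1$ gives $D_j<2/25$ for every $j$. ∎

### C.5 Proof of Proposition 1(ii)

Treat the output as query $Q+1$, and condition on the algorithm's internal randomness. Fix $Z\subset[M]$ with $|Z|<W/8$. We simulate the run, stopping if it consults an $H_z$ with $z\notin Z$.

**The simulation.** For $q=0,\dots,Q+1$, let $\mathcal K_q$ be the collection of all vectors $g_z^{\mathsf C}$, from all rounds, such that $z\in Z$ and $\mathsf C$ contains a point whose $z$-th coordinate is at most $2+q\kappa$.

Off the tube, the reply involves no random vectors. If query $q$ lies in the tube, compute $a=\hat a$, which involves none either. For $j=1,\dots,W$ in order, set
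$$
A_j=\{z\in Z:X_{j,z}\le2+q\kappa\},
$$
and compute round $j$ with $D^{A_j},\psi^{A_j}$ in place of $D,\psi$. Return the value and gradient of the resulting functions, holding the sets $A_j$ fixed.

This reply uses only $\mathcal K_q$. Indeed, only cubes containing $X_j$ matter locally. For $z\in Z\setminus A_j$, the factor $\zeta(2-X_{j,z})$ in $H_z$ vanishes locally. By induction, simulated query $q$ is determined by $\mathcal K_{q-1}$.

**The simulation is correct with high probability.** Fix $q$ and $j$. Condition on $\mathcal K_{q-1}$ and on the part of $\mathcal K_q$ from rounds before $j$. This determines $a_j$, $X_j$ and $A=A_j$.

Let $\mathsf C=\mathsf C_k(X_j)$. Cubes have side $\kappa$, so every vector $g^{\mathsf C}_{z'}$ of round $j$ on which we have conditioned has $z'\in A$. Condition further on all $g^{\mathsf C}_{z'}$ with $z'\in A$. For $z\notin A$, the vector
$$
v^{\mathsf C}_z=g^{\mathsf C}_z-\frac1{|A|+\gamma^2}\sum_{z'\in A}g^{\mathsf C}_{z'}
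$$
has a fixed norm of at most $2$, and is orthogonal to each of these vectors. By rotation invariance, it is uniform on a sphere in their orthogonal complement, which has dimension at least $r-M$. Let $a^k_j\in\mathbb R^r$ be the $k$-th part of $a_j$. The spherical cap bound gives
$$
\mathbb P\big(\langle a^k_j,v^{\mathsf C}_z\rangle>\mu\|a^k_j\|\big)\le\exp\big(-(r-M)\mu^2/8\big).
$$
If this event occurs for no $k$, then multiplying by $\chi_k(X_j)$, summing over $k$ and applying Cauchy–Schwarz gives (1). Choose
$$
r=M+\Big\lceil8\mu^{-2}\log\big(10J\,2^M(Q+1)WM(M+1)\big)\Big\rceil .
$$
A union bound over $Z,q,j,z,k$ shows that, with probability at least $1-1/(10J)$, inequality (1) holds throughout every simulation. This choice also gives the dimension claimed in Proposition 1.

On this event, apply Lemma 2 successively to the rounds of each query. The penalty depends on $D_j$ only through $\min\{D_j,1/5\}$. So the true and simulated counters, values and gradients agree. A true run that consults only indices in $Z$ therefore coincides with its simulation.

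**The output is not complete.** In the simulation, a counter increases only if its index lies in $Z$ and its current value is at most $2+(Q+1)\kappa=3$. Each increase is at most $1$. If the output lies in the tube, then
$$
\sum_zX_{W+1,z}\le4|Z|<W/2 ,
$$
so it is not complete, by (3). Lemma 5 now shows that $\|\nabla\bar F\|>c_*$ at the output. ∎
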